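# Sharp limits of time-varying and dynamic linear feedback for switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time switched linear systems with $M$ modes, $n$ states, a constant input matrix and an arbitrary, unobserved switching signal. We compare the best exponential rate achievable by linear state feedback, which may be time-varying and have unbounded memory, with the best rate achievable by any causal state feedback. For fixed $M\ge2$ and unrestricted dimension, the supremum of the ratio is exactly $\sqrt M$. Hence no linear controller improves on the worst-case guarantee of static quadratic stabilization. For fixed $n$ and unrestricted $M$, the supremum lies between $n^{1/4}/7$ and $4n^{1/4}$, and a new convex design achieves the upper bound. Both factors are also computational thresholds. Given a bound on the overshoot, the factors $\sqrt M+\epsilon$ and $5n^{1/4}$ are achievable in polynomial time. The factors $\sqrt M-\epsilon$ and $n^{1/4-\epsilon}$ are NP-hard to achieve, even relative to the best static gain. In particular, gain design with sum of squares Lyapunov functions of any fixed degree at least four has no polynomial-time approximation scheme unless P = NP.

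## I. Introduction

When the mode of a switched linear system changes arbitrarily and cannot be measured, one feedback law has to work for every switching sequence. The usual choice is a linear gain, whose performance is the joint spectral radius (JSR) of the closed loop [4].

Building on data-driven stability analysis [2], Wang, Berger and Jungers [1] compute such a gain from sampled transitions. They first use a quadratic Lyapunov function. To reduce conservatism, they then use sum of squares (SOS) Lyapunov functions, and treat the resulting nonconvex problem by alternating minimization. Their guarantees, like later ones for stability analysis [3], certify the solution that was found. They do not compare it with the best controller. This leaves two questions. How much is lost by using linear feedback? How far can an efficient algorithm improve on the quadratic design?

For analysis, the second question has a favorable answer. Quadratic Lyapunov functions approximate the JSR within $\sqrt n$ and within $\sqrt M$ [5], [6]. SOS functions of degree $2d$ approximate it within $M^{1/(2d)}$ [7]. Thus, although the JSR is NP-hard to compute [8], every fixed relative accuracy is tractable for fixed $M$.

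Less is known for design. Blanchini and Megretski [9] showed by example that nonlinear state feedback can succeed where linear feedback fails. The optimal nonlinear rate is studied in [10]. Optimal nonlinear feedback needs no memory [11], and it is approached by a hierarchy of linear matrix inequalities (LMIs) [12]. Within the linear class, one may hope to gain from time variation, since periodic compensation is very effective against constant uncertainty [13]. On the complexity side, static output feedback stabilization was recently proved NP-hard [14], [15]. We are not aware of a published sharp bound for either question.

In this paper we answer both questions in the setting of [1].

1. For every $M\ge2$, the worst-case loss of the class of *all* causal linear controllers is exactly $\sqrt M$ (Theorem 1). The upper bound follows from classical arguments. The lower bound is our main result, and it uses systems of large dimension.
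2. In dimension $n$, with any number of modes, the worst-case loss is $\Theta(n^{1/4})$. The upper bound is achieved by a new LMI design that exploits the constant input matrix (Theorems 2 and 3).
3. Improving the constant $\sqrt M$ or the exponent $1/4$ is NP-hard, even when the benchmark is the best static gain (Theorem 4). The approximation scheme that SOS methods give for analysis therefore has no counterpart for gain design unless P = NP.

The lower bound starts from a trace argument of the kind used for projection constants [17]. A trace forces some entry of a closed-loop matrix to be large. However, a time-varying gain can move that entry from one period to the next, so the large entries need not lie on a common trajectory. We overcome this with a trace inequality that survives the erasure of a constant fraction of the rows and columns. It uses expander codes [18] over the reals with almost Euclidean local codes, as in Guruswami, Lee and Wigderson [19].

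Section II states the problem and proves the $\sqrt M$ upper bound. Section III contains the linear-algebraic construction, and Section IV turns it into a switched system. Section V proves the main results.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_a$ is a standard basis vector. The Euclidean norm is $\|\cdot\|$. For $P\succ0$, we set $\|x\|_P^2=x^\top Px$, and $\|A\|_P$ is the induced matrix norm. The set of finite words over $\mathcal M$ is $\mathcal M^*$, and $|w|$ is the length of $w$. The vector $x^{[d]}$ lists the monomials of degree $d$, scaled so that $\|x^{[d]}\|=\|x\|^d$. For $k\ge4$ a power of $4$, $H_k$ is the Sylvester–Hadamard matrix. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H_k^2=kI$.

## II. Preliminaries and problem statement

Consider the system
$$x(t+1)=A_{\sigma(t)}x(t)+Bu(t),\qquad \sigma(t)\in\mathcal M=[M],\tag{1}$$
with $x(t)\in\mathbb R^n$. A *controller* $\pi$ is a sequence of maps $u(t)=\pi_t(x(0),\dots,x(t))$. It is *linear* if
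$$u(t)=\sum_{t'\le t}K_{t,t'}\,x(t')$$
for arbitrary matrices $K_{t,t'}$. This covers periodic gains, and linear dynamic controllers of any order started at rest. It is a *static gain* if $u(t)=Kx(t)$.

The *rate* $\rho(\pi)$ is the infimum of the $r>0$ for which some $\Gamma$ satisfies
$$\|x(t)\|\le\Gamma r^t\|x(0)\|\quad\text{for all }x(0),\ \sigma,\ t.\tag{2}$$
For a static gain, the rate is the JSR $\rho(\mathcal A_K)$ of $\mathcal A_K=\{A_i+BK\}_{i\in\mathcal M}$. Let $\rho_{\rm nl}$, $\rho_{\rm lin}$ and $\rho_{\rm st}$ be the infima of the rate over all controllers, linear controllers and static gains, respectively. Dividing every $A_i$ by a positive constant divides these three numbers by that constant.

The design problem of degree $2d$, whose constraints are sampled in [1], has the value
$$\gamma_d=\inf\Big\{\gamma>0:\ \exists K,\ \exists P\succ0,\ \ \|((A_i+BK)x)^{[d]}\|_P\le\gamma^d\|x^{[d]}\|_P\ \ \forall i,\ \forall x\Big\}.$$
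We have
$$\rho_{\rm nl}\le\rho_{\rm lin}\le\rho_{\rm st}\le\gamma_d\le M^{1/(2d)}\rho_{\rm st}.\tag{3}$$
The last inequality is from [7]. For $r>\rho(\mathcal A_K)$, it follows from the Lyapunov function $\sum_w(Mr^{2d})^{-|w|}\|F_wx\|^{2d}$, where $F_w$ is the closed-loop product along $w$.

The case $d=1$ is convex for fixed $\gamma$. Indeed, with $S=P^{-1}$ and $Y=KS$,
$$\|F\|_P\le\theta\iff\begin{pmatrix}\theta^2S&(FS)^\top\\FS&S\end{pmatrix}\succeq0,\qquad (A_i+BK)S=A_iS+BY.\tag{4}$$

A *tree* rooted at $x$ is a family $(x_w)_{w\in\mathcal M^*}$ with $x_\emptyset=x$ in which each $w$ has an input $u_w$ such that $x_{wi}=A_ix_w+Bu_w$ for all $i$. Trees form a vector space, and every controller generates a tree from every root. The next lemma is a form of linear-quadratic control with random parameters [16].

**Lemma 1.** Let $Q\succ0$ and $\theta>0$. Suppose that
$$J(x)=\inf\sum_w\theta^{-2|w|}\|x_w\|_Q^2$$
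is finite for every $x$, where the infimum is over trees rooted at $x$. Then $J(x)=\|x\|_P^2$ for some $P\succeq Q$, and some $K$ satisfies
$$\sum_i(A_i+BK)^\top P(A_i+BK)\preceq\theta^2P.$$

*Proof.* The trees with finite sum form a closed subspace of a weighted $\ell_2$ space. On this subspace the root is a bounded linear map onto $\mathbb R^n$. Hence the tree of least norm depends linearly on its root. It follows that $J$ is a quadratic form with $J(x)\ge\|x\|_Q^2$, and that the first level of the optimal tree is $x_i=(A_i+BK)x$ for some $K$. Splitting this tree at its root gives $J(x)\ge\theta^{-2}\sum_iJ(x_i)$. ∎

**Proposition 1.** Every system (1) satisfies $\gamma_1\le\sqrt M\,\rho_{\rm nl}$.

*Proof.* There are $M^t$ words of length $t$, so Lemma 1 applies with $Q=I$ and any $\theta>\sqrt M\rho_{\rm nl}$. ∎

We will show that Proposition 1 remains sharp when $\gamma_1$ is replaced by $\rho_{\rm lin}$. We will also determine the complexity of the following problem.

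**Problem 1 (design with factor $\alpha\ge1$).** The input consists of rational matrices $A_1,\dots,A_M,B$ and an integer $\Gamma$, all in binary. It is promised that some static gain satisfies (2) with $r=1$ and this $\Gamma$. Return a controller of rate at most $\alpha$. It may be a static gain, or a periodic linear state-space controller given by the list of its matrices.

## III. Test families

This section constructs finite families of states that can each be answered with a small output, but cannot all be so answered by one linear map.

### A. Definition and a first example

**Definition 1.** A *test family* of size $N$ and gain $\mu>0$ consists of rational matrices $C,D$ with $N$ rows, rational vectors $v_a,\eta_a$ for $a\in[N]$, a relation $\mathcal E\subseteq[N]^2$ and a number $N_0\in(0,N]$, with two properties.

**(T1)** $\|Cv_a+D\eta_a\|_\infty\le1$ for all $a$.

**(T2)** Let $X$ be any real matrix of compatible size, and let $\Omega\subseteq[N]$ satisfy $|\Omega|\ge N_0$. Put $G_{ea}=((C+DX)v_a)_e$ and
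$$\Omega^+=\{e:\max_{a\in\Omega}|G_{ea}|\ge\mu\},\qquad \Omega'=\{a':(e,a')\in\mathcal E\text{ for some }e\in\Omega^+\}.$$
Then $|\Omega'|\ge N_0$.

In the systems built below, the controller sees $v_a$ and chooses $\eta$. The switching signal then selects a pair $(e,a')\in\mathcal E$, and the next state is $v_{a'}$ multiplied by the $e$-th output.

**Lemma 2.** If $N\ge4$ is a power of $4$, there is a test family of size $N$ and gain $\sqrt N/2$, with $v_a\in\mathbb R^N$ and $\mathcal E=[N]^2$.

*Proof.* The matrix $\Pi=(I+H_N/\sqrt N)/2$ is a projection of rank $N/2$, and $\Pi H_N=\sqrt N\,\Pi$. Take
$$v_a=\Pi\mathbf 1_a,\quad\eta_a=H_N\mathbf 1_a,\quad C=\sqrt N\,\Pi,\quad D=I-\Pi,\quad N_0=N.$$
Then $Cv_a+D\eta_a=H_N\mathbf 1_a$, which gives (T1). For every $X$, the matrix $G=\sqrt N\,\Pi+(I-\Pi)X\Pi$ has trace $N^{3/2}/2$. Thus $\Omega^+\neq\emptyset$ and $\Omega'=[N]$. ∎

With $M$ modes, selecting an element of $\mathcal E$ takes about $\log_M|\mathcal E|$ steps. Lemma 2 therefore leads only to the factor $M^{1/4}$. To reach $\sqrt M$, we need nearly the same gain with $|\mathcal E|=O(N)$.

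### B. A trace inequality with erasures

We use two published results.

*Almost Euclidean subspaces* [20]. There is an absolute constant $c_0\in(0,1]$ such that, for every $h$, some subspace $\mathcal W_0\subseteq\mathbb R^h$ of codimension at most $h/4$ satisfies $\|x\|_1\ge c_0\sqrt h\,\|x\|$ for all $x\in\mathcal W_0$. Rational subspaces are dense, so after decreasing $c_0$ we may take $\mathcal W_0$ rational.

*Ramanujan graphs* [21]. Let $p\equiv1\pmod4$ and $q\equiv1\pmod{4p}$ be primes, and let $h=p+1$. There is an explicit simple $h$-regular graph on $\nu=q(q^2-1)/2$ vertices in which all adjacency eigenvalues but one have modulus at most $2\sqrt p$. By the expander mixing lemma [22], the number $E(U,U')$ of adjacent pairs in $U\times U'$ satisfies
$$\Big|E(U,U')-\frac{h|U||U'|}{\nu}\Big|\le2\sqrt{h|U||U'|}.\tag{5}$$

Put $\beta=c_0^2/4$ and $\zeta=\beta^2/2$. Given $\delta\in(0,1/4)$, fix $h=p+1$ so large that
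$$h\ge16/\zeta^2,\qquad \Lambda/\vartheta\le\vartheta^\delta,\qquad\text{where }\Lambda=h/\beta,\quad\vartheta=\beta^2h/16.$$
This is possible because $\Lambda/\vartheta=16/\beta^3$ does not depend on $h$. In particular, $\vartheta>1$.

Identify the $N=h\nu/2$ edges of the graph with $[N]$, and order the edges at each vertex. Let $\mathcal W\subseteq\mathbb R^N$ consist of the vectors whose restriction to the edges at each vertex lies in $\mathcal W_0$. Then
$$\dim\mathcal W\ge N-\nu h/4=N/2.$$

**Lemma 3.** Suppose that all rows and all columns of $G\in\mathbb R^{N\times N}$ lie in $\mathcal W$. If $\Omega\subseteq[N]$ and $|\Omega|\ge(1-\zeta)N$, then
$$|\operatorname{tr}G|\le3\Lambda^2N^{1+\delta}\max_{e,a\in\Omega}|G_{ea}|.$$

*Proof.* *Step 1: a local bound.* Suppose that $x\in\mathcal W_0$ has at most $\beta h$ entries of modulus larger than $\lambda\ge0$. Then
$$c_0\sqrt h\,\|x\|\le\|x\|_1\le h\lambda+\sqrt{\beta h}\,\|x\|.$$
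Since $c_0=2\sqrt\beta$, this gives $\|x\|_\infty\le\|x\|\le\sqrt\Lambda\,\lambda$.

*Step 2: peeling.* Let $U_0$ be the set of vertices incident to more than $\beta h$ edges outside $\Omega$. Then $|U_0|\le2\zeta N/(\beta h)=\beta\nu/2$. Let $U_{k+1}$ be the set of vertices in $U_k$ with more than $\beta h$ neighbors in $U_k$. By (5),
$$\beta h|U_{k+1}|\le\tfrac12\beta h|U_{k+1}|+2\sqrt{h|U_{k+1}||U_k|}.$$
Hence $|U_{k+1}|\le|U_k|/\vartheta$, and so $|U_k|\le\nu\vartheta^{-k}$. In particular, $U_k$ is empty when $\vartheta^k>N$.

*Step 3: propagation.* We claim that if $x\in\mathcal W$ and the edge $e$ has an endpoint outside $U_k$, then
$$|x_e|\le\Lambda^{(k+1)/2}\max_{a\in\Omega}|x_a|.\tag{6}$$
For $k=0$, this is Step 1. At a vertex of $U_k\setminus U_{k+1}$, all but at most $\beta h$ edges have an endpoint outside $U_k$. Step 1 therefore also gives the induction step.

*Step 4: summation.* Let $k(e)$ be the least $k$ such that $e$ has an endpoint outside $U_k$. Apply (6) to row $e$ of $G$, and then to each column indexed by $\Omega$. This yields
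$$|G_{ee}|\le\Lambda^{k(e)+1}\max_{e',a\in\Omega}|G_{e'a}|.$$
An edge with $k(e)=k+1$ has both endpoints in $U_k$, so there are at most $h|U_k|/2\le N\vartheta^{-k}$ such edges. Using $2\le\Lambda/\vartheta\le\vartheta^\delta$, we obtain
$$\sum_e\Lambda^{k(e)+1}\le N\Lambda+N\Lambda^2\sum_{k\ge0:\ \vartheta^k\le N}(\Lambda/\vartheta)^k\le3\Lambda^2N^{1+\delta}.\qquad∎$$

Both published results are needed at full strength. Each peeling round costs a factor of order $\sqrt h$ for the rows and another for the columns, and it shrinks the remaining set by a factor of order $h$.

### C. Test families with a sparse relation

The following derandomization is standard [22].

**Lemma 4.** Given at most $2^r$ rational vectors $y_i$ of norm at most $\lambda$, one can find a sign vector $\chi$ with $|\chi^\top y_i|\le\sqrt{2r}\,\lambda$ for all $i$, in time polynomial in $r$ and the input size.

*Proof.* For uniformly random signs, Khintchine's inequality gives
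$$\mathbb E\sum_i(\chi^\top y_i)^{2r}\le2^r(2r-1)!!\,\lambda^{2r}\le(2r)^r\lambda^{2r}.$$
Fix the signs one at a time without increasing the conditional expectation. The conditional moments are computed exactly by adding one summand at a time with the binomial formula. ∎

**Proposition 2.** Fix $\delta\in(0,1/4)$ and the corresponding $h$. For every sufficiently large $N'$, one can construct, in time polynomial in $N'$, a test family of size $N\in[N',2N']$ with
$$\mu=N^{1/2-2\delta},\qquad|\mathcal E|\le2h^2N.$$

*Proof.* By the prime number theorem in arithmetic progressions, one of the graphs above has $N\in[N',2N']$ edges. The space $\mathcal W_0$ is fixed, so a rational basis of $\mathcal W$ can be computed in polynomial time. Let $k$ be a power of $4$ with $N/8<k\le N/2$, and let $r=\lceil2\log_2N\rceil$.

*Step 1: a basis with small entries.* By Gram–Schmidt orthogonalization and rescaling, find a rational $N\times k$ matrix $W_1$ whose columns lie in $\mathcal W$, are orthogonal, and have norms in $[1/2,1]$. Its rows have norm at most $1$. Following the flattening idea of [23], put
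$$W=W_1\operatorname{diag}(\chi')H_k/\sqrt k.$$
Each entry of $W$ is the inner product of $\chi'$ with a vector of norm at most $k^{-1/2}$. By Lemma 4, we can choose $\chi'$ so that all entries have modulus at most $\sqrt{2r/k}$.

Let $\tilde W=W(W^\top W)^{-1}$. The columns of $W$ and $\tilde W$ lie in $\mathcal W$, and $W^\top\tilde W=I$. The singular values of $W$ are at least $1/2$, so the rows of $\tilde W$ have norm at most $2$.

*Step 2: property (T1).* Each entry of $\tilde W\operatorname{diag}(\chi)W^\top$ is the inner product of $\chi$ with a vector of norm at most $2\sqrt{2r/k}$. By Lemma 4, choose $\chi$ so that all these entries have modulus at most $4r/\sqrt k$. Replacing $\chi$ by $-\chi$ if necessary, assume that at least half of the signs are positive.

Split the columns of $W$ and $\tilde W$ according to these signs, and set
$$v_a=W_+^\top\mathbf 1_a,\quad\eta_a=-W_-^\top\mathbf 1_a,\quad C=\frac{\sqrt k}{4r}\tilde W_+,\quad D=\frac{\sqrt k}{4r}\tilde W_-.$$
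Then (T1) holds.

*Step 3: many outputs are large.* Let $N_0=(1-\zeta/2)N$, and take $X$ and $\Omega$ as in (T2). The rows and columns of $G=(C+DX)W_+^\top$ lie in $\mathcal W$. Since $W_+^\top\tilde W_+=I$ and $W_+^\top\tilde W_-=0$, for large $N$ we have
$$\operatorname{tr}G\ge\frac{k^{3/2}}{8r}>3\Lambda^2N^{1+\delta}\mu.$$
If $|\Omega^+|\le\zeta N/2$, this contradicts Lemma 3 applied to $\Omega\setminus\Omega^+$. Hence $|\Omega^+|>\zeta N/2$.

*Step 4: expansion.* Let $(e,a)\in\mathcal E$ when an endpoint of $e$ is adjacent to an endpoint of $a$. Then $|\mathcal E|\le2h^2N$.

The set $U$ of endpoints of edges in $\Omega^+$ has more than $\zeta\nu/2$ elements. Let $U'$ be the set of vertices with no neighbor in $U$. By (5), $|U||U'|\le4\nu^2/h$, so
$$|U'|\le8\nu/(\zeta h)\le\zeta\nu/2.$$
Every edge outside $\Omega'$ has both endpoints in $U'$. There are at most $h|U'|/2\le\zeta N/2$ such edges, which proves (T2). ∎

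## IV. From test families to switched systems

We now combine a test family with an instance of positive one-in-three satisfiability, which is NP-complete [24, problem LO4]. An instance consists of three-element subsets of $[s]$, called clauses. A solution is a vector in $\{0,1\}^s$ whose entries sum to $1$ on every clause. In the resulting system, a solution lets a linear controller learn the index $a$ of the current state.

### A. Responses and moves

Let $\mathcal X$ be the space of pairs $\xi=(v,\tau)$, where $v$ has the dimension of the $v_a$ and $\tau\in\mathbb R^{[N]\times[s]}$. Define
$$z_{a,j,b}=(v_a,\ b\,\mathbf 1_{(a,j)}),\qquad a\in[N],\ j\in[s],\ b\in\{+,-\}.$$
Let $\mathcal Y=\mathbb R^{[N]\times[s]\times\{\pm\}}$. We call $y\in\mathcal Y$ a *response* to $(v,\tau)$ if, for some $\eta$, the vector $g=Cv+D\eta$ satisfies
$$y_{e,j,+}+y_{e,j,-}=g_e,\qquad\sum_{j\in c}y_{e,j,+}=g_e\tag{7}$$
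for all $e$, all $j$ and all clauses $c$.

For any $g$, the split $y_{e,j,+}=g_e/3$, $y_{e,j,-}=2g_e/3$ satisfies (7). With $\eta=0$, it defines a linear response $L_0\xi$. The set of all responses to $\xi$ is $L_0\xi+\operatorname{range}E_0$, where the columns of the rational matrix $E_0$ span the responses to $0$.

A *move* is an element $\iota=(e,a,j,b)$ of $\mathcal I=\mathcal E\times[s]\times\{\pm\}$. It acts on responses by
$$R_\iota y=y_{e,j,b}\,z_{a,j,b}.$$

### B. Two realizations

In both realizations, the state space is a direct sum of *layers* $0,\dots,T-1$, and layer $0$ is $\mathcal X$. Each $A_i$ maps layer $k$ into layer $k+1$ modulo $T$. We call this block *step $k$*. The input enters layer $1$ only.

*The short system* has $T=2$, layer $1$ equal to $\mathcal Y$, and modes $(\iota,\pm)$ for $\iota\in\mathcal I$:
$$\xi(t+1)=\pm R_\iota y(t),\qquad y(t+1)=L_0\xi(t)+E_0u(t).$$

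*The long system* has any prescribed number $M\ge2$ of modes. Let $\ell\ge2$ be minimal with $M^{\ell(\ell-1)}\ge|\mathcal I|$. Give the moves distinct *addresses* in $\mathcal M^{\ell(\ell-1)}$, and let
$$T=\ell^2+\ell+1=(1+o(1))\log_M|\mathcal I|\qquad\text{as }|\mathcal I|\to\infty.\tag{8}$$
Layers $1,\dots,\ell^2$ are copies of $\mathbb R^{\mathcal I}$, and the others are copies of $\mathcal X$. The steps are as follows.

- Step $0$ forms $y=L_0\xi+E_0u$ and writes $y_{e,j,b}$ in each coordinate $(e,a,j,b)$.
- The $\ell(\ell-1)$ steps $k\in[\ell^2]$ not divisible by $\ell$ read an address. In mode $i$, the $m$-th of them keeps the coordinates whose address has $m$-th letter $i$, and sets the others to zero.
- Steps $\ell,2\ell,\dots,(\ell-1)\ell$ are the identity.
- Step $\ell^2$ maps $\mathbf 1_{(e,a,j,b)}$ to $z_{a,j,b}$.
- Each of the last $\ell$ steps is $I$ in mode $1$ and $-I$ in the other modes.

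Both systems have the form (1) and can be computed from the test family and the instance in polynomial time. The signs and the identity steps will serve to cancel the memory of a linear controller, including anything it stores in other layers of the plant.

### C. Closed-loop analysis

**Lemma 5.** For either system, one can compute in polynomial time an integer $\Gamma$ with the following properties. A memoryless nonlinear controller satisfies (2) with $r=1$. If the instance has a solution, so does a static gain.

*Proof.* Both controllers read only layer $0$, so it suffices to specify the response to $\xi$.

The nonlinear controller checks whether $\xi=\lambda z_{a,j,b}$ for some $\lambda,a,j,b$. If so, it picks one such representation, takes $\eta=\lambda\eta_a$ and uses the split $(1/3,2/3)$. By (T1), $\|y\|_\infty\le|\lambda|$. Otherwise it responds with $L_0\xi$.

Given a solution, let $b_j=+$ if its $j$-th entry is $1$, and $b_j=-$ otherwise. Set
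$$\eta=\sum_{a,j}b_j\tau_{a,j}\eta_a,\qquad y_{e,j,b}=\begin{cases}(Cv+D\eta)_e&\text{if }b=b_j,\\0&\text{otherwise.}\end{cases}$$
This satisfies (7) and is linear in $\xi$, so a static gain realizes it. Every $R_\iota y$ is a multiple of some $z_{a,j,b_j}$. For $\xi=\lambda z_{a,j,b_j}$ we get $\eta=\lambda\eta_a$, and hence $\|y\|_\infty\le|\lambda|$.

Under either controller, the contents of the layers travel around the cycle without interacting. A vector in layer $0$ returns after $T$ steps as $\pm R_\iota y$ or $0$. Thus, within $2T$ steps, each content arrives in layer $0$ in the form $\lambda z_{a,j,b}$, with $b=b_j$ in the static case. At later returns, $|\lambda|$ does not increase.

Let $\Gamma_0\ge1$ bound the amplification of a single closed-loop step. The formulas above give such a bound of polynomial bit size, independent of the solution. Since $\|z_{a,j,b}\|\ge1$, any $\Gamma\ge\Gamma_0^{3T}\max\|z_{a,j,b}\|$ works. ∎

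Now fix any linear controller. Let $K_t$ be the restriction of $K_{t,t}$ to layer $0$, and put $L_t=L_0+E_0K_t$. Let $\mathcal H_t$ be the convex hull of all closed-loop histories $(x(0),\dots,x(t))$ with $\|x(0)\|\le\max_a\|v_a\|$. Define
$$\mathcal F_t=\{x:(0,\dots,0,x)\in\mathcal H_t\}.$$
Both sets are convex and symmetric about the origin. We identify $\mathcal X$ with the states supported on layer $0$.

**Lemma 6.** In either system, if $\xi\in\mathcal X\cap\mathcal F_t$, then $R_\iota L_t\xi\in\mathcal X\cap\mathcal F_{t+T}$ for every move $\iota$.

*Proof.* Extending a history by one step in mode $i$ is a linear map that sends $\mathcal H_t$ into $\mathcal H_{t+1}$. In the half-difference of two extensions, both the past and the input cancel. Therefore,
$$\text{if an element of }\mathcal H_t\text{ ends in }x,\text{ then }\tfrac12(A_i-A_{i'})x\in\mathcal F_{t+1}.\tag{9}$$

Start from the history $(0,\dots,0,\xi)$, for which the input is $K_t\xi$. In the short system, extend it by any mode, and then apply (9) to the modes $(\iota,+)$ and $(\iota,-)$.

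In the long system, extend it by $\ell^2+1$ modes that spell the address of $\iota$ at the reading steps. Layer $\ell^2+1$ then contains $R_\iota L_t\xi$, because inputs applied after time $t$ have reached only layers $1,\dots,\ell^2$.

Now apply (9) $\ell$ times with $\Delta=(A_1-A_2)/2$. This matrix vanishes on steps $0,\ell,\dots,\ell^2$, and is the identity on each of the last $\ell$ steps. Every other run of $\ell$ cyclically consecutive steps contains a step on which it vanishes. Hence $\Delta^\ell$ moves layer $\ell^2+1$ to layer $0$ and annihilates all other layers. ∎

**Proposition 3.** In either system, every linear controller $\pi$ has at least one of the following properties.

1. $\rho(\pi)\ge(\mu/3)^{1/T}$.
2. For some $t,a,e$, the response $y=L_t(v_a,0)$ has $g_e\ne0$ in (7), and rounding $(y_{e,j,+}/g_e)_{j\in[s]}$ to the nearest integers gives a solution.

In particular, if the instance has no solution, then $\rho_{\rm lin}\ge(\mu/3)^{1/T}$.

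*Proof.* Suppose that property 2 fails, and consider such a response with $g_e\ne0$. If every $y_{e,j,+}/g_e$ were at distance less than $1/3$ from $\{0,1\}$, then by (7) the rounded values would sum to $1$ on each clause. Hence there is an index $j$ with
$$|y_{e,j,+}|\ge|g_e|/3\quad\text{and}\quad|y_{e,j,-}|\ge|g_e|/3.\tag{10}$$

We prove by induction that there are sets $\Omega_k$ with $|\Omega_k|\ge N_0$ such that
$$(\mu/3)^k(v_a,0)\in\mathcal F_{kT}\quad\text{for all }a\in\Omega_k.\tag{11}$$
Take $\Omega_0=[N]$. The vector $g$ associated with $L_{kT}(v,0)$ is linear in $v$, and $g-Cv\in\operatorname{range}D$. Thus $g=(C+DX)v$ for some $X$. Let $\Omega_{k+1}$ be the set $\Omega'$ that (T2) gives for $X$ and $\Omega_k$.

For $a'\in\Omega_{k+1}$, there are $a\in\Omega_k$ and $(e,a')\in\mathcal E$ such that the response to $(v_a,0)$ has $|g_e|\ge\mu$. Choose $j$ as in (10), and apply Lemma 6 to the two moves $(e,a',j,\pm)$. By symmetry and convexity, $\mathcal F_{(k+1)T}$ contains both vectors $(\mu/3)^{k+1}z_{a',j,\pm}$. Their midpoint is $(\mu/3)^{k+1}(v_{a'},0)$, which proves (11).

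Since $\Omega_{k+1}\ne\emptyset$, each $\Omega_k$ contains an index with $v_a\ne0$. By (11) and the definition of $\mathcal H_{kT}$, some actual trajectory with $\|x(0)\|\le\max_a\|v_a\|$ satisfies
$$\|x(kT)\|\ge(\mu/3)^k\min_{a:\,v_a\ne0}\|v_a\|.$$
This holds for every $k$, and property 1 follows. ∎

## V. Limits of linear feedback

### A. Dependence on the number of modes

Suprema of ratios below are taken over systems for which the denominator is positive.

**Theorem 1.** For every $M\ge2$, over systems (1) with $M$ modes and arbitrary dimensions,
$$\sup\frac{\rho_{\rm lin}}{\rho_{\rm nl}}=\sqrt M.$$

*Proof.* The upper bound follows from (3) and Proposition 1. For the lower bound, fix $1\le\alpha<\sqrt M$, and choose $\delta>0$ so small that
$$M^{(1/2-3\delta)/(1+2\delta)}>\alpha.$$

Given an instance with $s$ variables, apply Proposition 2 with $N'$ the larger of $\lceil s^{1/\delta}\rceil$ and a sufficiently large constant. Build the long system. We have $\mu/3\ge N^{1/2-3\delta}$ and $|\mathcal I|\le4h^2N^{1+\delta}$, so (8) gives $T\le(1+2\delta)\log_MN$. Consequently,
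$$(\mu/3)^{1/T}>\alpha.\tag{12}$$

Take $s=4$ with all four triples as clauses. This instance has no solution, since three times the sum of its entries would equal $4$. Proposition 3 gives $\rho_{\rm lin}>\alpha$, and Lemma 5 gives $\rho_{\rm nl}\le1$. Finally, $\rho_{\rm nl}>0$ by Proposition 1. ∎

After rescaling, Theorem 1 gives an exact stabilizability threshold. If $\rho_{\rm nl}<1/\sqrt M$, the quadratic design stabilizes the system. For every $r>1/\sqrt M$, there is a system with $\rho_{\rm nl}<r$ and $\rho_{\rm lin}>1$.

**Remark 1.** The lower bound extends to controllers whose maps $\pi_t$ vanish and are differentiable at the origin. For fixed $t$ and $\sigma$, the estimate (2) passes to the derivative with respect to $x(0)$ at zero. That derivative is the closed-loop map of the linearized controller. Thus smooth time-varying dynamic feedback has the same worst-case loss.

Now let the modes be independent and uniformly distributed. Define $\rho^{(p)}_{\rm nl}$ and $\rho^{(p)}_{\rm lin}$ by replacing the left side of (2) with $(\mathbb E\|x(t)\|^p)^{1/p}$.

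**Corollary 1.** For $M\ge2$ and real $p\ge2$, over systems with $M$ modes and arbitrary dimensions,
$$\sup\rho^{(p)}_{\rm lin}/\rho^{(p)}_{\rm nl}=M^{1/2-1/p}.$$

*Proof.* On a uniform probability space with $M^t$ points,
$$M^{-t/p}\|f\|_{L^\infty}\le\|f\|_{L^p}\le M^{t(1/2-1/p)}\|f\|_{L^2}.$$
The first inequality and the systems of Theorem 1 give the lower bound. If $r>\rho^{(p)}_{\rm nl}$, then Lemma 1 applies with $Q=I$ and $\theta=\sqrt Mr$. It gives a gain with $\mathbb E\|x(t)\|_P^2\le r^{2t}\|x(0)\|_P^2$. The second inequality then gives the upper bound. ∎

### B. Dependence on the dimension

Because $B$ is constant, the differences $\Delta_i=A_i-A_1$ do not depend on the gain. Their products can therefore be constrained without losing convexity. Consider the conditions
$$\|A_1+BK\|_P\le\sqrt2\,r,\qquad\|\Delta_i\|_P\le\sqrt{8n}\,r,\qquad\|\Delta_i\Delta_j\|_P\le\sqrt{32n}\,r^2\tag{13}$$
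for all $i,j\in\mathcal M$. By (4), these are LMIs in $(S,Y)$ for fixed $r$.

**Theorem 2.** Conditions (13) are feasible for every $r>\rho_{\rm nl}$. Every solution satisfies $\rho(\mathcal A_K)\le4n^{1/4}r$.

*Proof.* Suppose that a controller satisfies (2) with constant $\Gamma$ and rate $r_0<r$. In the manner of [10], [11], define
$$V(x)=\inf\sup_wr_0^{-|w|}\|x_w\|,$$
with the infimum over trees rooted at $x$. Since trees form a vector space, $V$ is a norm, and $\|x\|\le V(x)\le\Gamma\|x\|$. Splitting a nearly optimal tree at its root shows that every $x$ has an input $u$ with
$$V(A_ix+Bu)\le rV(x)\quad\text{for all }i.$$
By the triangle inequality, $V(\Delta_ix)\le2rV(x)$.

John's theorem [25] gives $Q\succ0$ with $\|x\|_Q\le V(x)\le\sqrt n\|x\|_Q$. Apply Lemma 1 to the one-mode system $(A_1,B)$, with this $Q$ and $\theta=\sqrt2r$. The inputs above show that $J(x)\le\sum_t2^{-t}V(x)^2$. We obtain $K$ and $P$ that satisfy the first condition in (13), together with
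$$V(x)/\sqrt n\le\|x\|_P\le\sqrt2\,V(x).\tag{14}$$
The other two conditions follow from (14) and $V(\Delta_ix)\le2rV(x)$.

Conversely, take any solution of (13), and let $F=A_1+BK$. Expanding the product gives
$$\|(F+\Delta_i)(F+\Delta_j)\|_P\le(2+8\sqrt n+\sqrt{32n})\,r^2\le16\sqrt n\,r^2.$$
Hence $\rho(\mathcal A_K)^2\le16\sqrt n\,r^2$. ∎

**Theorem 3.** Over systems (1) of dimension $n$, with any number of modes and inputs,
$$\frac{n^{1/4}}7\le\sup\frac{\rho_{\rm lin}}{\rho_{\rm nl}}\le\sup\frac{\rho_{\rm st}}{\rho_{\rm nl}}\le4n^{1/4}.$$

*Proof.* The upper bound is Theorem 2. The short system built from Lemma 2 has dimension $(3s+1)N$, and
$$(\mu/3)^{1/T}=(N/36)^{1/4}.\tag{15}$$

For $n\ge52$, use the instance with $s=4$ from Theorem 1. Let $N$ be the largest power of $4$ with $13N\le n$, and pad the matrices with zeros to dimension $n$. Then $N>n/52$. Lemma 5 and Proposition 3 give
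$$\rho_{\rm nl}\le1,\qquad\rho_{\rm lin}\ge(n/1872)^{1/4}\ge n^{1/4}/7.$$
For $n<52$, the claimed lower bound is less than $1$ and holds by (3). ∎

### C. Computational complexity

**Theorem 4.**

1. Fix $M\ge2$. Problem 1 is solvable in polynomial time for every fixed $\alpha>\sqrt M$. It is NP-hard for every fixed $\alpha\in[1,\sqrt M)$.
2. Let $M$ be part of the input. Problem 1 is solvable in polynomial time for $\alpha=5n^{1/4}$. It is NP-hard for $\alpha=n^{1/4-\epsilon}$, for every fixed $\epsilon\in(0,1/4)$.

In both hard cases, it is also NP-hard to distinguish $\rho_{\rm st}\le1$ from $\rho_{\rm lin}>\alpha$.

*Proof.* *Hardness.* For part 1, use the long system from the proof of Theorem 1, which satisfies (12). For part 2, use the short system of (15), with $N\ge4$ the least power of $4$ such that $N^{4\epsilon}>36(3s+1)$. Both constructions take polynomial time, and both satisfy $(\mu/3)^{1/T}>\alpha$.

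If the instance has a solution, Lemma 5 gives the promise of Problem 1, and so $\rho_{\rm st}\le1$. Otherwise Proposition 3 gives $\rho_{\rm lin}>\alpha$. This proves the last assertion.

Moreover, a returned controller of rate at most $\alpha$ must have property 2 of Proposition 3. Being periodic and explicitly listed, it has only polynomially many distinct matrices $L_t$. Checking all the roundings therefore finds a solution. Running a polynomial-time algorithm for Problem 1 with a time limit, followed by this check, would decide the instance.

*Algorithms.* Delete dependent columns of $B$. For part 1, fix rational numbers $\sqrt M<\theta<\theta'<\alpha$. The promise and Lemma 1 give $K$ and $P$ with $\|A_i+BK\|_P\le\theta$ for all $i$, and
$$I\preceq P\preceq\kappa I,\qquad\kappa=\Gamma^2/(1-M/\theta^2).$$
For part 2, the proof of Theorem 2 gives a solution of (13) with $r=11/10$. By (14), it can be scaled so that $I\preceq P\preceq\kappa I$ with $\kappa=2n\Gamma^2$.

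In both cases, the bound on $\|A_1+BK\|_P$ and the full column rank of $B$ bound $\|Y\|$ by an exponential of a polynomial in the input size.

Now relax $\theta$ to $\theta'$, or $r$ to $5/4$. Suppose that an inequality (4) holds with a parameter $\theta\ge1$, and let $\lambda>1$. A diagonal congruence shows that it still holds when its diagonal blocks are multiplied by $\lambda$ and $\lambda^{-1}$. Hence the matrix with parameter $\lambda\theta$ is at least $(1-\lambda^{-1})\kappa^{-1}I$.

Thus the relaxed LMIs, together with $S\succeq(2\kappa)^{-1}I$, hold on a ball of radius $2^{-\mathrm{poly}}$ inside a known ball of radius $2^{\mathrm{poly}}$. The ellipsoid method [26] finds a rational feasible point in polynomial time. The gain $K=YS^{-1}$ has rate at most $\theta'$ in part 1 and at most $5n^{1/4}$ in part 2. ∎

**Corollary 2.** For fixed $M\ge2$ and $d\ge2$, it is NP-hard to approximate $\gamma_d$ within any fixed factor smaller than $M^{(d-1)/(2d)}$.

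*Proof.* By (3), the two cases in Theorem 4 give $\gamma_d\le M^{1/(2d)}$ and $\gamma_d>\alpha$, where $\alpha$ can be arbitrarily close to $\sqrt M$. ∎

**Remark 2.** The lower bounds hold when the matrices are known, so additional data cannot remove them. Consider a black-box method whose data can be generated from the matrices in randomized polynomial time, such as finite-precision samples $(x,A_\sigma x)$. If it solved a hard case of Problem 1 in polynomial time with probability at least $2/3$, the check in the proof of Theorem 4 would give NP = RP. This is a worst-case statement. It is compatible with the improvement from SOS design observed on an example in [1].

## VI. Conclusions

For switched linear systems with a constant input matrix and unobserved arbitrary switching, the worst-case loss of linear feedback is exactly $\sqrt M$ in terms of the number of modes, and of order $n^{1/4}$ in terms of the dimension. Static gains obtained from LMIs achieve both bounds. Time variation and memory improve neither the constant $\sqrt M$ nor the exponent $1/4$. Unless P = NP, no efficient design of static or periodic linear controllers improves them either, even relative to the best static gain.

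The two bounds are sharp in different regimes, and both lower bounds use many inputs. We have not determined the joint dependence on $n$, $M$ and the number of inputs. The constants in Proposition 2 are large, so the examples for Theorem 1 have very high dimension.

## References

[1] Z. Wang, G. O. Berger and R. M. Jungers, "Data-driven control of switched linear systems with probabilistic stability guarantees," arXiv:2103.10823.

[2] J. Kenanian, A. Balkan, R. M. Jungers and P. Tabuada, "Data driven stability analysis of black-box switched linear systems," *Automatica*, vol. 109, 2019.

[3] A. Vuille, G. O. Berger and R. M. Jungers, "Direct vs. indirect data-driven control: Case-study of switched systems stability," arXiv:2608.20207.

[4] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[5] T. Ando and M.-H. Shih, "Simultaneous contractibility," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

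[6] V. D. Blondel and Y. Nesterov, "Computationally efficient approximations of the joint spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[7] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[8] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

[9] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[10] J. Hu, J. Shen and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] T. Alves Lima, M. Della Rossa and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709.

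[12] T. Alves Lima, M. Della Rossa and A. Girard, "Feedback stabilization of switched systems under arbitrary switching: A convex characterization," arXiv:2506.03759.

[13] P. P. Khargonekar, K. Poolla and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886.

[15] A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636.

[16] W. L. De Koning, "Infinite horizon optimal control of linear discrete time systems with stochastic parameters," *Automatica*, vol. 18, 1982.

[17] A. Sobczyk, "Projections in Minkowski and Banach spaces," *Duke Math. J.*, vol. 8, 1941.

[18] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[19] V. Guruswami, J. R. Lee and A. Wigderson, "Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals," in *Proc. APPROX-RANDOM*, 2008.

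[20] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[21] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[22] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[23] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, vol. 39, 2009.

[24] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[25] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[26] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
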